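# A Short Proof for the Nonparametric Lob-Pass Problem — Learning without Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lob-pass problem is a two-armed bandit problem in which the success probability of each action depends on how often it has been used. Hiraoka and Amari showed that, when this dependence is given by unknown functions, the cumulative loss in $t$ trials can be kept at $O(t^\epsilon)$ for any $\epsilon>0$. The present paper gives a short, self-contained proof of their theorem. The strategy is a single recursion, and its loss is bounded by adding three elementary inequalities, each concerning one trial. The strategy needs no constant of the environment, and its loss can be made $O(g(t)\log t)$ for an arbitrarily slowly diverging $g$. When rough bounds on the environment are known, the loss is $O(\log t)$.

*Index Terms*—bandit problem, lob-pass problem, nonparametric environment, stochastic approximation, potential function.

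## I Introduction

A player in an unknown environment has to learn from the same actions by which he earns. The task is harder when the environment reacts to him, because an action then affects his future rewards as well. Abe and Takeuchi [1] modeled this by a game of tennis. The player chooses a lob or a pass, and wins the point with probability $f_L(s)$ or $f_P(s)$, where $s$ is the fraction of lobs among his earlier shots. Each shot loses value as it is used more often.

The curves $f_L$ and $f_P$ are linear in [1]. For that case, under a matching condition, Kilian, Lang and Pearlmutter [2] attained the loss $O(\log t)$ by a noise-tolerant binary search, which finds the best lob rate without accurately estimating the lines. Hiraoka and Amari [3] allowed arbitrary smooth, monotone and concave curves under the matching condition, and obtained $O(t^\epsilon)$ by a procedure of the Robbins–Monro type [4]. They group the trials into sessions of growing length, and derive a rate of convergence from the eigenvalues of a two-dimensional random recursion. They then cut each session into subsessions to turn this rate into a bound on the loss. Their step size uses a lower bound on the slope of $f_P-f_L$.

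The present paper proves their main theorem without sessions, matrices or a rate of convergence. The player moves his lob probability toward the shot that looks better, and also pulls it toward the opponent's current state. With this pull, the expected loss of a trial is paid for by the decrease of a potential, up to a remainder of order nearly $1/t$. The proof uses only Taylor's theorem and the expansion of a square.

The ingredients have known sources. Logarithmic cost in stochastic approximation, when the point of observation can be chosen freely, is due to Lai and Robbins [5]. The one-trial estimator below is the importance-weighted estimator of Auer et al. [6]. Lemma 3 is the calculation of Hazan, Agarwal and Kale [7] for online gradient descent, with an added quadratic term in the manner of Bartlett, Hazan and Rakhlin [8]. Lemma 2 is the usual estimate for a Frank–Wolfe step, which Berthet and Perchet [9] applied to the action frequencies of a bandit. Adding the potentials of two coupled systems so that their cross terms cancel is the passivity method of control theory. Abdelraouf, Piliouras and Shamma [10] apply it to continuous-time learning rules, including projected gradient dynamics pulled toward its own running average. Our contribution is to fit these devices to the lob-pass problem.

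## II Statement of the problem

At trial $t=1,2,\dots$, the player chooses a lob ($x_t=1$) or a pass ($x_t=0$) on the basis of the history $H_{t-1}$ of the earlier trials. The state $s_1\in[0,1]$ of the opponent is arbitrary, and $s_{t+1}=(x_1+\dots+x_t)/t$. Equivalently,

$$s_{t+1}=s_t+\frac{x_t-s_t}{t}\qquad(t\ge1). \tag{1}$$

The environment consists of two unknown functions $f_L,f_P:[0,1]\to[0,1]$. We put

$$F(s)=f_P(s)-f_L(s),\qquad w(r,s)=rf_L(s)+(1-r)f_P(s). \tag{2}$$

The player observes the outcome $z_t\in\{0,1\}$. Given $H_{t-1}$ and $x_t$, it equals $1$ (a win) with probability $w(x_t,s_t)$. The following three conditions are those of [3].

**Condition 1 (smoothness, monotonicity and nontriviality)** *Both functions are of class $C^2$ on $[0,1]$, with $f_L'<0<f_P'$ and $F(0)<0<F(1)$.*

**Condition 2 (concavity)** *$f_L''\le0$ and $f_P''\le0$.*

A player who always lobs with probability $r$ wins in the long run at the rate $w(r,r)$. The second derivative of this rate is $-2F'+rf_L''+(1-r)f_P''<0$, so it has a unique maximizer $s^*\in[0,1]$.

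**Condition 3 (matching)** *$F(s^*)=0$.*

Conditions 1 and 3 give $0<s^*<1$. Hence the derivative of $w(r,r)$ vanishes at $s^*$. Since $\partial w/\partial r=-F$ also vanishes there, we have

$$\frac{\partial w}{\partial s}(s^*,s^*)=0. \tag{3}$$

A strategy is judged by its cumulative loss

$$L_T=E\sum_{t=1}^T\ell_t,\qquad \ell_t=w(s^*,s^*)-w(x_t,s_t). \tag{4}$$

The analysis uses the constants

$$c=\min_sF'(s)>0,\qquad M=\max_sF'(s),\qquad B=\frac12\max_s\left|\frac{\partial^2w}{\partial s^2}(s^*,s)\right|,$$

$$a=\frac{2(B+1)}{c},\qquad K^*=\max\left\{\frac1{s^*},\ \frac1{1-s^*},\ \frac{a+1}2\right\}. \tag{5}$$

They are finite, and the player is not assumed to know them.

## III Proposed strategy

The strategy is specified by a fixed sequence of gains $2\le K_1\le K_2\le\cdots$. The last assertion of the following theorem contains the main theorem of Hiraoka and Amari [3, Theorem 3].

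**Theorem 1** *Assume Conditions 1–3. If $K_t\ge K^*$ for some $t$, as is automatic when $K_t\to\infty$, the strategy below satisfies*

$$L_T=O(K_T^3\log T). \tag{6}$$

*In particular, the single strategy with $K_t=2+\log t$ has $L_T=O(\log^4T)$ in every environment, and hence $L_T=O(T^\epsilon)$ for every $\epsilon>0$.*

The player searches for the zero $s^*$ of the increasing function $F$. He keeps a lob probability $r_t$, and lowers it when $F$ appears positive. However, he observes $F$ at $s_t$, which follows $r_t$ only slowly, so he tends to overshoot. A pull of $r_t$ toward $s_t$ damps this motion.

Formally, let $J_t=[1/K_t,\,1-1/K_t]$, and let $\Pi_t$ send a real number to the nearest point of $J_t$. Note that $J_t\subseteq J_{t+1}$. The player starts with $r_1=1/2$.

**The $t$-th trial:** Choose a lob with probability $r_t$ and a pass otherwise. After observing $z_t$, put

$$\hat F_t=\frac{(1-x_t)z_t}{1-r_t}-\frac{x_tz_t}{r_t}, \tag{7}$$

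$$r_{t+1}=\Pi_{t+1}\left(r_t+\frac{s_t-r_t-K_t\hat F_t}{t}\right). \tag{8}$$

Both $r_t$ and $s_t$ are determined by $H_{t-1}$, and $r_t\in J_t$. Therefore

$$E[x_t\mid H_{t-1}]=r_t,\qquad E[\hat F_t\mid H_{t-1}]=F(s_t),\qquad|\hat F_t|\le K_t. \tag{9}$$

The random choice of the shot is only a convenience. The Appendix obtains $O(T^\epsilon)$ with a deterministic choice as well.

## IV Analysis of the strategy

Let us write

$$y_t=s_t-s^*,\qquad u_t=r_t-s^*,\qquad p_t=(x_t-s^*)F(s_t).$$

We prove one inequality for the loss, one for the opponent and one for the player. All three hold for every sequence of shots and outcomes.

**Lemma 1** *The loss of a trial satisfies*

$$p_t\le\ell_t\le p_t+By_t^2. \tag{10}$$

*Proof:* By (2), $\ell_t-p_t=w(s^*,s^*)-w(s^*,s_t)$. The function $w(s^*,\cdot)$ is concave, and its derivative vanishes at $s^*$ by (3). By Taylor's theorem, the difference lies between $0$ and $By_t^2$. □

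Next we define two nonnegative potentials,

$$U_t=(t-1)\Phi(s_t),\qquad V_t=\frac{(t-1)u_t^2}{2K_t},\qquad\text{where }\ \Phi(s)=\int_{s^*}^sF(v)\,dv.$$

Here $0\le\Phi\le1$, because $F(v)$ has the sign of $v-s^*$ and $|F|\le1$.

**Lemma 2** *For all $t\ge1$,*

$$U_{t+1}-U_t\le p_t-\frac c2y_t^2+\frac M{2t}. \tag{11}$$

*Proof:* We expand $\Phi$ around $s_t$, using $c\le\Phi''\le M$. At the point $s_{t+1}$, by (1), and at the point $s^*$, this gives

$$t\Phi(s_{t+1})\le t\Phi(s_t)+(x_t-s_t)F(s_t)+\frac M{2t},$$

$$\Phi(s_t)+(s^*-s_t)F(s_t)+\frac c2y_t^2\le\Phi(s^*)=0.$$

The sum of these two inequalities is (11). □

**Lemma 3** *If $s^*\in J_{t+1}$, then*

$$V_{t+1}-V_t\le-u_t\hat F_t+\frac{y_t^2}{2K_t}+\frac{K_t^3}t. \tag{12}$$

*Proof:* The numerator in (8) is $d_t=y_t-u_t-K_t\hat F_t$. By (9) and $K_t\ge2$, we have $d_t^2\le(1+K_t^2)^2\le2K_t^4$. The map $\Pi_{t+1}$ does not increase the distance to $s^*$, so $|u_{t+1}|\le|u_t+d_t/t|$. Squaring,

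$$\begin{aligned}
tu_{t+1}^2-(t-1)u_t^2&\le(2u_ty_t-u_t^2)-2K_tu_t\hat F_t+\frac{d_t^2}t\\
&\le y_t^2-2K_tu_t\hat F_t+\frac{2K_t^4}t.
\end{aligned}$$

Dividing by $2K_t$ and using $K_{t+1}\ge K_t$, we get (12). □

*Proof of Theorem 1:* Let $t_0$ be the first $t$ with $K_t\ge K^*$, and let $t\ge t_0$. Then $s^*\in J_{t+1}$ by (5). Add the upper bound in (10), $a$ times (11), and $a+1$ times (12). The coefficient of $y_t^2$ in the sum is

$$B-\frac{ac}2+\frac{a+1}{2K_t}=-1+\frac{a+1}{2K_t}\le0.$$

Putting $W_t=aU_t+(a+1)V_t$, $\ e_t=p_t-u_t\hat F_t$ and $A=aM/2+a+1$, we therefore obtain

$$\ell_t\le W_t-W_{t+1}+(a+1)e_t+\frac{AK_t^3}t.$$

We sum over $t_0\le t\le T$ and take expectations. Since $W_{T+1}\ge0$, and $\ell_t\le1$ for the earlier trials,

$$L_T\le(t_0-1)+EW_{t_0}+(a+1)\sum_{t=t_0}^TEe_t+AK_T^3(1+\log T). \tag{13}$$

The first two terms are finite and do not depend on $T$. By (9), both $p_t$ and $u_t\hat F_t$ have conditional mean $u_tF(s_t)$ given $H_{t-1}$, so $Ee_t=0$. This proves the upper bound in (6). In the other direction, (10) and (11) give $\ell_t\ge U_{t+1}-U_t-M/(2t)$, so that $L_T\ge-\frac M2(1+\log T)$. □

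Two other choices of the gains are of interest. For any positive nondecreasing $g(t)\to\infty$, the gains $K_t=\max\{2,g(t)^{1/3}\}$ give $L_T=O(g(T)\log T)$ in every environment. A constant gain $K\ge K^*$ gives $t_0=1$ and $W_1=0$, so that

$$L_T\le AK^3(1+\log T). \tag{14}$$

The bound (14) calls for a qualification of [3, Theorem 2], which asserts that $L_T/\log T\to\infty$ for every strategy. One strategy has logarithmic loss uniformly over the infinite-dimensional class of environments in which $K^*$ and $M$ lie below given bounds. The assertion therefore holds neither in each environment nor in the worst case over such a class. The Fisher information calculation offered for it excludes the state $s=s^*$, which is the state an adaptive player approaches.

## V Conclusion

The $O(t^\epsilon)$ bound for the nonparametric lob-pass problem follows from one recursion and one telescoping sum. The same argument removes the need to know a slope in advance, and brings the loss within an arbitrarily slowly growing factor of $\log t$.

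We have not decided whether a single strategy can attain $O(\log t)$ in all environments with no prior bound. Nor have we treated environments without the matching condition, on which Lemma 1 depends.

## Appendix

The strategy of [3] uses no randomization. We show here that ours can also do without it. Keep (7) and (8), put $R_t=r_1+\dots+r_t$ with $R_0=0$, and choose

$$x_t=\lfloor R_t\rfloor-\lfloor R_{t-1}\rfloor\in\{0,1\}.$$

Lemmas 1–3, inequality (13) and the lower bound on $L_T$ did not use the way $x_t$ is chosen. Only $\sum Ee_t$ has to be estimated again. Now $x_t$ is determined by $H_{t-1}$, so

$$\begin{aligned}
E[e_t\mid H_{t-1}]&=(x_t-s^*)F(s_t)-(r_t-s^*)\left(\frac{(1-x_t)f_P(s_t)}{1-r_t}-\frac{x_tf_L(s_t)}{r_t}\right)\\
&=(x_t-r_t)h_t,
\end{aligned}$$

where

$$h_t=h(r_t,s_t),\qquad h(r,s)=\frac{(1-s^*)f_P(s)}{1-r}-\frac{s^*f_L(s)}r.$$

On $J_T\times[0,1]$ we have $|h|\le K_T$, $|\partial h/\partial r|\le K_T^2$ and $|\partial h/\partial s|\le MK_T$. For $t<T$, (1) gives $|s_{t+1}-s_t|\le1/t$, and (8) gives $|r_{t+1}-r_t|\le2K_T^2/t$ because $r_t\in J_{t+1}$. Hence

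$$|h_{t+1}-h_t|\le\frac{2K_T^4+MK_T}t.$$

Let $D_t\in[0,1)$ be the fractional part of $R_t$, so that $x_t-r_t=D_{t-1}-D_t$. Summation by parts yields

$$\left|\sum_{t=t_0}^T(x_t-r_t)h_t\right|\le|h_{t_0}|+|h_T|+\sum_{t=t_0}^{T-1}|h_{t+1}-h_t|\le2K_T+(2K_T^4+MK_T)(1+\log T).$$

By (13), $L_T=O(K_T^4\log T)$. With $K_t=2+\log t$ this is $O(\log^5T)$, and hence $O(T^\epsilon)$ for every $\epsilon>0$. □
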